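# KY FAN MINIMAX INEQUALITIES ON POWERS OF TAME DENSE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be a dense subset of a metrizable compact convex set $X$. We study the Ky Fan inequality on $D^m$ for functions which are quasiconcave and equicontinuous in the first variable, and are defined and lower semicontinuous in the second variable only on $D^m$. Suppose that $D$ is tame, that is, it admits arbitrarily small continuous displacements into its compact subsets. We prove that the inequality holds for all $m$ if and only if every open subset of $X$ containing $D$ has the rational homology of a point. The necessity rests on the nilpotence theorem of stable homotopy theory. For every $N$ we also construct a tame, open, self-segment-dense subset of the weak Hilbert ball for which the inequality holds exactly when $m\le N$. As applications, we characterize the tame dense strategy sets on which quasiconcave, equicontinuous games with arbitrarily many players have approximate Nash equilibria, and we show that the largest number of players for which this holds can be any positive integer.

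*2020 Mathematics Subject Classification.* Primary 49J35; Secondary 47H10, 55P42, 91A10.

*Keywords.* minimax inequality, dense set, Nash equilibrium, variational inequality, nilpotence theorem.

## 1. Introduction and preliminaries

The minimax inequality of Ky Fan [8] is a standard route to Nash equilibria, variational inequalities and fixed points. A recurring question is how much of it survives when the hypotheses are known only on a dense set.

Himmelberg [9] proved a fixed point theorem for mappings whose values are convex only on a dense almost convex set; see [12], [13], [2] for later work on almost convex sets. László and Viorel [15] worked with *self-segment-dense* sets, that is, dense sets $D$ such that $D\cap[x,y]$ is dense in $[x,y]$ for all $x,y\in D$. They obtained equilibrium theorems, including one for games with any number of players. Zhang [19] proved set-valued Ky Fan inequalities under hypotheses on such sets. In [15] and [19], semicontinuity in the unknown is still required on the whole domain, and the solution need not belong to $D$. László [14] obtained minimax equalities in which the infimum is taken over a dense set, some of them under an equicontinuity assumption.

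Here the unknown ranges over the dense set only, and we look for a necessary and sufficient condition. A game with $m$ players leads to an inequality on $D^m$, so the question is which sets $D$ support the inequality in all their powers. For tame sets (Definition 1.3), Theorem 2.1 shows that the answer is rational acyclicity.

The sufficiency of this condition is a degree argument in the tradition of Eilenberg and Montgomery [7]. The main point is its necessity, which no fixed power can detect: by Theorem 2.6, a tame self-segment-dense set may support the inequality in its first $N$ powers and in no others. Our proof uses the nilpotence theorem of Devinatz, Hopkins and Smith [6], [10]. Conversely, Nishida's theorem [17] can be read off from our result (Remark 2.7). The idea of using homotopy groups of spheres to make fixed point properties fail in products goes back to Bredon [3].

In what follows, $X$ is a nonempty metrizable compact convex subset of a Hausdorff locally convex space and $D\subset X$ is dense. Since $X$ embeds affinely in $l_2$, we may assume that its topology comes from a norm. Finite powers carry the maximum norm.

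**Definition 1.1.** We call $D$ a *Ky Fan set* in $X$ if
$$\inf_{y\in D}\sup_{x\in X}f(x,y)\le \sup_{x\in D}f(x,x)$$
for every $f:X\times D\to\mathbb R$ with the following properties:

(i) for each $x\in X$, $f(x,\cdot)$ is lower semicontinuous on $D$;

(ii) for each $y\in D$, $f(\cdot,y)$ is quasiconcave on $X$;

(iii) the family $\{f(\cdot,y):y\in D\}$ is equicontinuous on $X$.

*Example 1.2.* Without (iii), only $D=X$ would qualify: for $a\in X\setminus D$, consider $f(x,y)=1-\|x-a\|/\|y-a\|$. The self-segment-dense set $\mathbb Q\cap[0,1]$ is not a Ky Fan set: consider $f(x,y)=(y-x)\operatorname{sgn}(y-a)$ with $a\in(0,1)$ irrational.

**Definition 1.3.** (i) $D$ is *tame* if for every $\delta>0$ there are a compact set $C\subset D$ and a continuous map $\varphi:D\to C$ with $\|\varphi(y)-y\|<\delta$ for all $y\in D$.

(ii) Let $K_*$ be a homology theory. $D$ is *$K$-acyclic in $X$* if $K_*(X,W)=0$ for every open subset $W$ of $X$ containing $D$. For rational homology we say *rationally acyclic*. This means that every such $W$ has the rational homology of a point.

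Condition (ii) is a negligibility condition on $X\setminus D$ of the kind studied in [1].

*Example 1.4.* Dense convex sets and dense almost convex sets are tame, since they contain polytopes arbitrarily close to $X$. Countable dense sets are tame, since they have finite clopen partitions of small mesh. Finite products of tame sets are tame.

We say that $g:D\to X$ *has approximate fixed points* if $\inf_{y\in D}\|g(y)-y\|=0$. The following reduction is a standard partition of unity argument.

**Lemma 1.5.** *$D$ is a Ky Fan set if and only if every continuous $g:D\to X$ has approximate fixed points.*

*Proof.* For necessity, take $f(x,y)=\|y-g(y)\|-\|x-g(y)\|$.

For sufficiency, let $b=\sup_D f(x,x)$ and suppose that $\inf_y\sup_x f>b+2\varepsilon$. Choose $\delta$ such that $|f(x,y)-f(x',y)|<\varepsilon$ whenever $\|x-x'\|<\delta$, and let $A$ be a finite $\delta$-net in $X$. The sets $\{y:f(a,y)>b+\varepsilon\}$, $a\in A$, form an open cover of $D$. Take a subordinate partition of unity $(\alpha_a)$ and put $g=\sum\alpha_a a$. Then $f(g(y),y)>b+\varepsilon$ on $D$. A point with $\|g(y)-y\|<\delta$ gives $f(y,y)>b$, a contradiction. □

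Thus the notions in Definitions 1.1 and 1.3 depend only on the homeomorphism type of the pair $(X,D)$. Also, if $D^{m+1}$ is a Ky Fan set, then so is $D^m$.

Let $I=[-1,1]$ and $Q=I^{\mathbb N}$, with $\|x\|=\max_j2^{-j}|x_j|$. We regard $I^n$ as a subset of $Q$. We write $p_n$ for the projection onto the first $n$ coordinates and $|\cdot|$ for the maximum norm of $\mathbb R^n$. For $0<\lambda<1$,
$$p_nu=\lambda p_nx\quad\Longrightarrow\quad\|u-x\|\le\max\{2^{-n},1-\lambda\}.\tag{1.1}$$

**Lemma 1.6** (Keller, West, Edwards; see [16]). *If $X$ is infinite-dimensional, then it is homeomorphic to $Q$. If $\Gamma$ is a compact metrizable absolute retract, then $\Gamma\times Q$ is homeomorphic to $Q$.*

For $U\subset Q$ we use the pairs
$$U[n,\lambda]=\big(U,\{x\in U:|p_nx|>\lambda\}\big),\qquad R_n=(\mathbb R^n,\mathbb R^n\setminus\{0\}).$$
Thus $p_n$ maps $U[n,\lambda]$ to $R_n$.

A pair $(A,A_0)$ determines a spectrum $A/A_0$, the suspension spectrum of its mapping cone. For open pairs and for polyhedral pairs, products of pairs give smash products. The sphere spectrum is denoted by $S$, and $R_n$ gives $S^n$. Homology theories are represented by spectra, so they have compact supports.

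Let $\mathcal K$ be the countable family consisting of $H\mathbb Q$ and, for every prime $\ell$, of $H\mathbb F_\ell$ and the Morava K-theories $K(j)$, $j\ge1$, at $\ell$.

**Lemma 1.7** ([10], [11]).

(i) *For $K\in\mathcal K$, the coefficients $K_*$ form a graded field, and there are natural isomorphisms $K_*(A\wedge B)\cong K_*A\otimes_{K_*}K_*B$ and $K^*A\cong\operatorname{Hom}_{K_*}(K_*A,K_*)$.*

(ii) *For $K\in\mathcal K$ there is a ring spectrum $\widehat K$, whose unit has infinite order, such that every $K_*$-isomorphism induces an isomorphism in $\widehat K^*$. One takes $H\mathbb Q$, $\ell$-adic cohomology $H\mathbb Z_\ell$, or Morava E-theory, respectively.*

(iii) (Nilpotence theorem, [10, Theorem 3].) *Let $u$ be a map from a finite spectrum to an $\ell$-local spectrum. If $K_*u=0$ for all $K\in\mathcal K$, then some smash power of $u$ is null.*

**Lemma 1.8.** *For each $K\in\mathcal K$, let $e_K:A_K\to S$ be a map from a finite spectrum with $K_*e_K=0$. Then some finite smash product of these maps, with repetitions allowed, is null.*

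*Proof.* Enumerate $\mathcal K$ as $K_1,K_2,\dots$, and let $u_j:S\to B_j$ be the Spanier–Whitehead dual of $e_{K_j}$. By Lemma 1.7(i), $(K_j)_*u_j=0$. Let $B$ be the homotopy colimit of the spectra $B_1\wedge\dots\wedge B_j$ along the maps $1\wedge u_{j+1}$. The resulting map $u:S\to B$ factors through every $u_j$, so $K_*u=0$ for all $K\in\mathcal K$.

Fix a prime $\ell$. By Lemma 1.7(iii), some $u^{\wedge r}$ vanishes after localization at $\ell$. Homotopy groups commute with the colimit, so some $(u_1\wedge\dots\wedge u_j)^{\wedge r}$ has finite order prime to $\ell$. By duality, some finite smash product $e^{(\ell)}$ of the given maps has finite order prime to $\ell$.

Now smash $e^{(2)}$ with the maps $e^{(\ell)}$ for the primes $\ell$ dividing its order. The order of the result divides the order of each factor, and hence equals $1$. □

Tameness provides finite polyhedra to which Lemma 1.8 can be applied.

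**Lemma 1.9.** *Let $D\subset Q$ be tame, $n\ge1$ and $0<\lambda<\mu<1$. There is a compact set $C\subset D$ with the following property. For every open $O\supset C$ there exist a finite polyhedral pair $(L,L^0)\subset O[n,\lambda]$, an open set $U\supset D$, and a continuous map $\varphi:U[n,\mu]\to(L,L^0)$ such that*
$$|p_n\varphi(w)-p_nw|<\mu-\lambda,\qquad w\in U.\tag{1.2}$$
*In particular, $p_n\varphi$ and $p_n$ are linearly homotopic as maps $U[n,\mu]\to R_n$.*

*Proof.* Put $\delta=2^{-n}(\mu-\lambda)/4$, and take $\varphi_0:D\to C$ as in Definition 1.3. Given $O$, choose $\rho<\delta$ such that the $3\rho$-neighborhood of $C$ lies in $O$.

For $y\in D$, take an open ball $U_y\subset Q$ about $y$ such that $\varphi_0(U_y\cap D)$ has diameter less than $\rho$. Let $U=\bigcup U_y$, let $(\alpha_y)$ be a subordinate locally finite partition of unity, and put $G=\sum\alpha_y\varphi_0(y)$. Given $w\in U$, there is $y'\in D$ within $\rho$ of $w$ which lies in every $U_y$ with $\alpha_y(w)>0$. Then $\|G(w)-\varphi_0(y')\|<\rho$. Hence $G(w)$ is within $\rho$ of $C$ and within $3\delta$ of $w$.

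Choose $k\ge n$ with $2^{-k}<\rho$ and put $\varphi=p_kG$. Then $|p_n\varphi(w)-p_nw|<\frac34(\mu-\lambda)$. Triangulate $I^k$ with mesh less than $\rho$. Let $L$ be the union of the closed simplices meeting $\varphi(U)$, so that $L\subset O$. Let $L^0$ be the union of the simplices of $L$ on which $|p_n|>\lambda$. Since $p_n$ varies by less than $(\mu-\lambda)/4$ on each simplex, $|p_nw|>\mu$ implies $\varphi(w)\in L^0$. □

We call a map $e=p_n:(L,L^0)\to R_n$ obtained in this way a *finite model* of $D$.

**Lemma 1.10.** *Let $e_1,\dots,e_m$ be finite models of a tame set $D\subset Q$. If $e_1\wedge\dots\wedge e_m$ is stably null, then $D^m$ is not a Ky Fan set.*

*Proof.* Denote the data of $e_i$ by $n_i,\mu_i,L_i,L_i^0,\varphi_i$. Put
$$(M,M^0)=\prod_i(L_i,L_i^0)\times(I^k,\partial I^k),\qquad q=k+\sum_in_i,$$
where $k$ is so large that $\dim M\le2q-4$. Let $e:(M,M^0)\to R_q$ be the product of the $e_i$ and the inclusion of $I^k$ in $\mathbb R^k$.

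The stable class of $e$ is zero. It is also the coboundary of the stable cohomotopy class of $e|_{M^0}:M^0\to\mathbb R^q\setminus\{0\}$, so the latter class extends over $M$. By the Freudenthal suspension theorem and the homotopy extension property, $e|_{M^0}$ extends to a continuous map $v:M\to\mathbb R^q\setminus\{0\}$.

For $y\in D^m$, let $\tau(y)\in I^k$ consist of the coordinates $n_1+1,\dots,n_1+k$ of $y_1$. Let $\sigma(y)\in I^k$ be obtained by truncating each coordinate of $2\tau(y)$ to $I$. Put
$$P(y)=(p_{n_1}y_1,\dots,p_{n_m}y_m,\tau(y)),\qquad u(y)=v\big(\varphi_1(y_1),\dots,\varphi_m(y_m),\sigma(y)\big),$$
and $\mu=\max\{\frac12,\mu_1,\dots,\mu_m\}$.

Suppose that a coordinate of $P(y)$ has modulus greater than $\mu$. Then the argument of $v$ lies in $M^0$, where $v=e$. By (1.2) or by the definition of $\sigma$, the corresponding coordinate of $u(y)$ has the same sign. Therefore
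$$\gamma(y)=P(y)-(1-\mu)\frac{u(y)}{|u(y)|}$$
always belongs to $I^q$. Let $g(y)\in Q^m$ have the entries of $\gamma(y)$ in the $q$ positions selected by $P$, and zeros elsewhere. Since $|\gamma-P|=1-\mu$, the map $g$ has no approximate fixed points. □

The next lemma converts a defect of an open set $W$ into a constraint on $p_n|_W$.

**Lemma 1.11.** *Let $W_0,W\subset Q$ be open, with $\operatorname{cl}W_0\subset W$, and let $\iota:(Q,W_0)\to(Q,W)$ be the inclusion. There are $n$ and $\lambda$ such that the smash product of $p_n:W[n,\lambda]\to R_n$ with $\iota$ is null.*

*Proof.* Choose $\delta>0$ such that the $\delta$-neighborhood of $W_0$ lies in $W$, and choose $n,\lambda$ with $\max\{2^{-n},1-\lambda\}<\delta$. Deform the map
$$p_n\times\iota:W[n,\lambda]\times(Q,W_0)\to R_n\times(Q,W)$$
successively by
$$(u,x)\mapsto(p_nu-t\lambda p_nx,\ x)\quad\text{and}\quad(u,x)\mapsto\big(p_nu-\lambda p_nx,\ (1-t)x+tu\big),\qquad 0\le t\le1.$$

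These are homotopies of maps of pairs. Indeed, if $|p_nu|>\lambda$, then the first component never vanishes. If $x\in W_0$, then the first homotopy keeps the second component in $W$. In the second homotopy, either the first component is nonzero, or $\|u-x\|<\delta$ by (1.1), and then $[x,u]\subset W$.

The final map has second component $u\in W$. It therefore takes all its values in the subspace of the target pair. □

The last two lemmas are needed only for the examples.

**Lemma 1.12.** *If an open dense set $U\subset Q$ is not a Ky Fan set, then there is a closed set $E\subset Q\setminus U$ such that some $S^n$ is a retract of the spectrum $Q/(Q\setminus E)$.*

*Proof.* By Lemma 1.5 and (1.1), there are $n,\lambda$ and a continuous $g:U\to Q$ with $p_ny\ne\lambda p_ng(y)$ on $U$. Put $W=U\cup\{|p_n|>\lambda\}$. Let $(\alpha,1-\alpha)$ be a partition of unity on $W$ subordinate to the sets $U\cap\{|p_n|<1\}$ and $\{|p_n|>\lambda\}$. The map $v=p_n-\lambda\alpha\,p_ng$ has no zero on $W$, and $v/|v|$ retracts $W$ onto $\partial I^n$. Since $Q$ is contractible, we may take $E=Q\setminus W$. □

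Let $\mathbb B\subset Q$ be the closed unit ball of $l_2$. The norm $\|\cdot\|$ induces its weak topology. We write $|\cdot|_2$ for the Hilbert norm.

**Lemma 1.13.** *For every open dense set $D\subset\mathbb B$ there is a homeomorphism $h$ of $\mathbb B$ such that $h(D)$ is self-segment-dense.*

*Proof.* Let $E=\mathbb B\setminus D$. It suffices to find $h$ such that $h(E)$ contains no nondegenerate segment. Lengths are measured in $\|\cdot\|$. By compactness, the homeomorphisms $h$ for which $h(E)$ contains no segment of length $\varepsilon$ form an open subset of the Polish group of homeomorphisms of $\mathbb B$. By Baire's theorem it suffices to show that this subset is dense. Since $E$ is an arbitrary closed nowhere dense set, we need only approximate the identity.

Let $0<\eta<\varepsilon$. Choose a finite $\eta$-net $A\subset D$ of finitely supported vectors with $|a|_2<1$. Take $n\ge3$ so large that $2^{-n}<\eta$ and $A\subset B^n\setminus p_nE$, where $B^n=p_n\mathbb B$.

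For small $\kappa>0$, the map $\psi(u)=(u_j+\kappa|u|_2^2)_{j\le n}$ is a diffeomorphism near $B^n$. Pull back a fine cubical grid by $\psi$. Its walls lie in finitely many round spheres, and so contain no segment. The middle thirds of the segments of length $\varepsilon$ in $B^n$ lie in a fixed compact subset of $\operatorname{int}B^n$. Hence each such segment meets an open cell which has diameter less than $\eta$ and closure in $\operatorname{int}B^n$. By compactness, these cells can be shrunk concentrically to disjoint closed cells $\Delta_j$ which still meet all these segments.

By general position, the centers of the $\Delta_j$ can be joined to points of $\operatorname{int}B^n\setminus p_nE$ by disjoint segments of length less than $2\eta$. First contract each $\Delta_j$ within its open cell to a sufficiently small neighborhood of its center. Then push along thin disjoint neighborhoods of these segments. This gives a homeomorphism of $B^n$ which is the identity near the boundary, moves points by at most $4\eta$, and carries $\bigcup\Delta_j$ off $p_nE$. Let $\gamma$ be its inverse. Then $\gamma(p_nE)$ contains no segment of length $\varepsilon$.

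Write $x=(u,w)$ with $u=p_nx$, and put
$$h(u,w)=\Big(\gamma u,\ \sqrt{\tfrac{1-|\gamma u|_2^2}{1-|u|_2^2}}\;w\Big),$$
where the factor is $1$ near $\partial B^n$. This is a homeomorphism of $\mathbb B$ within $4\eta$ of the identity. A segment of length $\varepsilon$ in $h(E)$ would project to a segment of the same length in $\gamma(p_nE)$, so there is none. □

## 2. Ky Fan minimax inequalities on powers of dense sets

**Theorem 2.1.** *Let $D$ be a tame dense subset of a metrizable compact convex set $X$. The following statements are equivalent.*

(a) *$D^m$ is a Ky Fan set in $X^m$ for every $m\ge1$.*

(b) *$D$ is rationally acyclic in $X$.*

(c) *For every $\varepsilon>0$ there is a compact set $C\subset D$ such that, for every $m$ and every continuous $g:C^m\to X^m$, some $y\in C^m$ satisfies $\|g(y)-y\|\le\varepsilon$.*

*Proof.* By Lemma 1.5, (c) implies (a).

Suppose first that $X$ is finite-dimensional. If $D$ contains the relative interior of $X$, then all sets between $D$ and $X$ are star-shaped, which gives (b). Brouwer's theorem on powers of a slightly contracted copy of $X$ gives (c). If $D$ misses a relative interior point $a$, then $X\setminus\{a\}$ violates (b). Moreover, for small $\delta$, the map
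$$g(y)=a-\delta\,\frac{y-a}{\|y-a\|}\tag{2.1}$$
shows that (a) fails for $m=1$. By Lemma 1.6, we may now assume that $X=Q$.

We shall use the following observation twice:

$(*)$ *If $D$ is $K$-acyclic and $U\supset D$ is open, then the inclusion $U[n,\mu]\to Q[n,\mu]$ is a $K_*$-isomorphism.*

Indeed, for each open $O\subset Q$, excision gives $K_*(O,O\cap U)\cong K_*(O\cup U,U)$. This group vanishes, because $U$ and $O\cup U$ are both open supersets of $D$. Apply this to $O=Q$ and $O=\{|p_n|>\mu\}$, and use the five lemma.

(b) ⇒ (c). Choose $n,\lambda$ with $\max\{2^{-n},1-\lambda\}\le\varepsilon$, choose $\mu\in(\lambda,1)$, and take $C$ from Lemma 1.9. Given $g:C^m\to Q^m$, extend it to $Q^m$ by Tietze's theorem. Let $O\supset C$ be open, and take $L,L^0,U,\varphi$ from Lemma 1.9.

The pair $Q[n,\mu]$ contains $(I^n,\partial I^n)$, so $p_n$ is nonzero on its rational homology. By $(*)$, the same holds for $U[n,\mu]$. Since $p_n\varphi\simeq p_n$, it also holds for $(L,L^0)$. By the Künneth formula, the product map $(L,L^0)^m\to R_{nm}$ is nonzero in homology.

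The maps $y\mapsto(p_ny_i-t\lambda p_ng_i(y))_{i\le m}$, $0\le t\le1$, form a homotopy of maps of pairs starting at this product map. Its final map must therefore have a zero. By (1.1), we obtain $y\in O^m$ with $\|g(y)-y\|\le\varepsilon$. Let $O$ shrink to $C$ and take a cluster point.

(a) ⇒ (b). Suppose that $D$ is not rationally acyclic. We proceed in three steps.

*Step 1. If $K\in\mathcal K$ and $D$ is not $K$-acyclic, then $D$ has a finite model $e_K$ with $K_*e_K=0$.*

Take an open $W\supset D$ with $K_*(Q,W)\ne0$. By compact supports, there is an open $W_0$ with $\operatorname{cl}W_0\subset W$ such that $\iota:(Q,W_0)\to(Q,W)$ satisfies $K_*\iota\ne0$. Lemmas 1.11 and 1.7(i) give $n,\lambda$ with $K_*p_n\otimes K_*\iota=0$. Since $K_*$ is a graded field, $K_*p_n=0$ on $W[n,\lambda]$. Apply Lemma 1.9 with $O=W$ and any $\mu\in(\lambda,1)$. The resulting finite model is a restriction of this map.

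*Step 2. There is no $K\in\mathcal K$ for which $D$ is $K$-acyclic.*

By Step 1, there is a finite model $e$ which vanishes in rational homology. Let $n,\mu,U,\varphi$ be its data. The domain of $e$ is a finite complex, so by Serre's theorem its stable class has finite order $r\ge1$. Since $e\varphi\simeq p_n$, the stable class of $p_n:U[n,\mu]\to R_n$ is annihilated by $r$. Hence so is the class $[p_n]\in\widehat K^n(U[n,\mu])$ obtained from it by the unit of $\widehat K$.

Suppose that $D$ is $K$-acyclic. By $(*)$ and Lemma 1.7(ii), $r[p_n]=0$ already in $\widehat K^n(Q[n,\mu])$. Restricting to $(I^n,\partial I^n)$ gives $r\cdot1=0$ in the coefficient ring of $\widehat K$. This contradicts Lemma 1.7(ii).

*Step 3.* By Steps 1 and 2, for every $K\in\mathcal K$ there is a finite model $e_K$ with $K_*e_K=0$. Apply Lemma 1.8 to their desuspensions. We obtain a stably null smash product of finitely many finite models, say $m$ of them. By Lemma 1.10, $D^m$ is not a Ky Fan set. □

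*Remark 2.2.* The compact set in (c) is independent of $m$. Thus, for tame sets, solvability in each power separately implies a form of solvability that is uniform over all powers.

We now give the set-valued form, in the setting of [19]. Let $V$ be a Banach space with closed unit ball $B_V$, ordered by a pointed closed convex cone $V_+$. Assume that $V_+$ is strongly minihedral, so that nonempty sets bounded above have suprema. A mapping $G$ from a convex set to $2^V$ is *properly cone-quasiconcave* if $x\in[x_1,x_2]$ implies $G(x_i)\subset G(x)-V_+$ for at least one $i$.

**Corollary 2.3.** *Let $D$ be tame and rationally acyclic in $X$, and let $m\ge1$. Suppose that $F:X^m\times D^m\to2^V$ has nonempty values and the following properties:*

(i) *each $F(x,\cdot)$ is lower semicontinuous on $D^m$;*

(ii) *each $F(\cdot,y)$ is properly cone-quasiconcave on $X^m$;*

(iii) *the mappings $F(\cdot,y)$, $y\in D^m$, are equicontinuous for the Hausdorff distance;*

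(iv) *$\bigcup_{x\in D^m}F(x,x)$ is bounded above, with supremum $\beta$.*

*Then for every $\varepsilon>0$ there is $y_\varepsilon\in D^m$ such that*
$$F(x,y_\varepsilon)\subset\beta-V_++\varepsilon B_V,\qquad\forall x\in X^m.$$

*Proof.* The function $z\mapsto\operatorname{dist}(z,\beta-V_+)$ is increasing and $1$-Lipschitz. Hence
$$f(x,y)=\min\Big\{1,\sup_{z\in F(x,y)}\operatorname{dist}(z,\beta-V_+)\Big\}$$
has the three properties in Definition 1.1, and it vanishes on the diagonal. Apply Theorem 2.1. □

We next determine exactly which powers are Ky Fan sets for a family of examples. Let $Z$ be a finite polyhedron with a base point. Let $\Gamma$ be the cone over $Z$, with vertex $v$ and radial coordinate $|\gamma|\in[0,1]$. Put
$$D_Z=(\Gamma\setminus\{v\})\times Q\subset\Gamma\times Q\cong Q.$$
This set is open and dense. Pushing radially away from $v$ shows that it is tame.

We say that a map $f:A\to S$ from a finite spectrum *annihilates* a spectrum $Y$ if $f\wedge1_Y$ is null.

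**Theorem 2.4.** *$D_Z^m$ is a Ky Fan set if and only if there are maps $f_1,\dots,f_m$ from finite spectra to $S$, each annihilating $\Sigma^\infty Z$, such that $f_1\wedge\dots\wedge f_m\ne0$.*

*Proof.* Suppose that all such products vanish. Put $W=D_Z$ and $W_0=\{|\gamma|>\frac12\}\times Q$. The inclusion $(Q,W_0)\to(Q,W)$ induces an equivalence of spectra, and $Q/W\simeq\Sigma\Sigma^\infty Z$. By Lemmas 1.11 and 1.9, there is a finite model $e$ whose desuspension annihilates $\Sigma^\infty Z$. Hence $e^{\wedge m}$ is stably null, and Lemma 1.10 shows that $D_Z^m$ is not a Ky Fan set.

Conversely, suppose that $D_Z^m$ is not a Ky Fan set, and let $f_1,\dots,f_m$ annihilate $\Sigma^\infty Z$. Take the closed set $E\subset(\Gamma\times Q)^m\setminus D_Z^m$ given by Lemma 1.12. Let $E_j$ be the set of points of $E$ whose $j$th cone coordinate is $v$. Put
$$O_0=(\Gamma\times Q)^m,\qquad O_j=O_{j-1}\setminus E_j.$$
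Then some $S^n$ is a retract of $O_0/O_m$.

We claim that $f_j$ annihilates $O_{j-1}/O_j$. Separate the $j$th cone coordinate, writing $O_0=\Gamma\times Y$, and put
$$O'=\{y:(v,y)\in O_{j-1}\},\qquad O''=\{y:(v,y)\in O_j\}.$$
Choose a continuous $\rho:O'\to(0,1]$ such that the open tube $T=\{(\gamma,y):y\in O',\ |\gamma|<\rho(y)\}$ lies in $O_{j-1}$. By excision, $O_{j-1}/O_j\simeq T/(T\setminus E_j)$. Radial rescaling identifies $(T,T\setminus E_j)$ with
$$(\Gamma^\circ,\Gamma^\circ\setminus\{v\})\times(O',O''),\qquad\Gamma^\circ=\{|\gamma|<1\}.$$
Thus $O_{j-1}/O_j\simeq\Sigma\Sigma^\infty Z\wedge(O'/O'')$, which proves the claim.

We finish with the argument known as the ghost lemma (see [5]). Let $Y'\xrightarrow{i}Y\to Y''$ be a cofiber sequence. Suppose that $f':A'\to S$ annihilates $Y'$ and that $f'':A''\to S$ annihilates $Y''$. Then $f''\wedge1_Y=i\circ u$ for some $u:A''\wedge Y\to Y'$, and so
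$$f'\wedge f''\wedge1_Y=i\circ(f'\wedge1_{Y'})\circ(1_{A'}\wedge u)=0.$$
By induction, $f_1\wedge\dots\wedge f_m$ annihilates $O_0/O_m$. It therefore annihilates $S^n$, and hence is null. □

**Corollary 2.5.** *Let $\theta:S^t\to S$, $t\ge0$, be a stable homotopy class with cofiber $C\theta$. Let $Z$ be a finite polyhedron such that $\Sigma^\infty Z$ is a suspension of $C\theta$. Then $D_Z^m$ is a Ky Fan set if $\theta^{2m}\ne0$, and is not a Ky Fan set if $\theta^m=0$.*

*Proof.* Consider the cofiber sequence $S\xrightarrow{i}C\theta\xrightarrow{c}S^{t+1}$. We suppress suspensions. Multiplication by $\theta$ on $C\theta$ vanishes on the bottom cell, so it factors through $c$. Also $c\circ(\theta\wedge1)=\pm\theta\circ c=0$. Hence $\theta^2$ annihilates $C\theta$, which gives the first assertion.

If $f$ annihilates $C\theta$, then $i\circ f=(f\wedge1)\circ(1\wedge i)=0$, so $f$ factors through $\theta$. A smash product of $m$ such maps factors through $\theta^m$. This gives the second assertion. □

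**Theorem 2.6.** *For every integer $N\ge1$ there is a tame, open, self-segment-dense subset $D$ of the weak Hilbert ball $\mathbb B$ such that $D^m$ is a Ky Fan set if and only if $m\le N$.*

*Proof.* Toda [18] showed that, for every odd prime $\ell$, the element $\beta_1$ of the stable stem $2\ell^2-2\ell-2$ satisfies $\beta_1^{\ell-1}\ne0$. Take $\ell>2N^2$, and let $Z$ be a finite polyhedron homotopy equivalent to the mapping cone of a representative of $\beta_1$.

By Corollary 2.5, $D_Z^{N^2}$ is a Ky Fan set. On the other hand, the open set $D_Z\simeq Z$ has nonzero reduced rational homology. By Theorem 2.1, there is a largest $s$ for which $D_Z^s$ is a Ky Fan set, and $s\ge N^2$.

Put $k=\lfloor s/N\rfloor$. Then $k\ge N$ and
$$kN\le s<kN+N\le k(N+1).$$
Thus $(D_Z^k)^m$ is a Ky Fan set exactly when $m\le N$. Transfer $D_Z^k$ to $\mathbb B$ by Lemma 1.6, and apply Lemma 1.13. □

*Remark 2.7.* (a) The proofs of Theorem 2.4 and Corollary 2.5 use no nilpotence result. If $\theta$ has positive degree, then the corresponding $D_Z$ is not rationally acyclic, so Theorem 2.1 forces $\theta^{2m}=0$ for some $m$. Thus Theorem 2.1 implies Nishida's theorem [17] that all elements of positive degree in the stable homotopy ring of spheres are nilpotent.

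(b) For $Z=\mathbb{CP}^2$ we have $\theta=\eta$, the Hopf class. Since $\eta^2\ne0$ and $\eta^4=0$, the set $D_Z$ is a Ky Fan set and $D_Z^4$ is not.

(c) For $Z=\mathbb{RP}^2$ we have $\theta=2$, so all powers of $D_Z$ are Ky Fan sets. However, the identity of $Q$ is not a uniform limit of continuous maps into $D_Z$. Otherwise the inclusion of the compact set $\{|\gamma|=1\}\times Q$ in $D_Z$, which is a homotopy equivalence, would be null-homotopic. In particular, $D_Z$ is not almost convex.

*Example 2.8.* The implication (a) ⇒ (b) of Theorem 2.1 fails without tameness. Let $T$ be the infinite mapping telescope of degree-two maps of the circle, and let $\Gamma=T\cup\{\infty\}$ be its one-point compactification. Sliding toward $\infty$ contracts $\Gamma$ and each of its tails. Thus $\Gamma$ is a contractible, locally contractible, two-dimensional compactum, and hence an absolute retract. Put $D=T\times Q\subset\Gamma\times Q\cong Q$. This set is open and dense, and $H_1(D;\mathbb Q)=\mathbb Q$.

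Let $F_j\subset(\Gamma\times Q)^m$ be the set where the $j$th $\Gamma$-coordinate is $\infty$. The tails of $T$ have the $\mathbb F_2$-homology of a point. Hence $H_*(O,O\setminus F_j;\mathbb F_2)=0$ when $O$ is the product of an open tail of $\Gamma$ with an open subset of the remaining factors. The same is trivially true for open $O$ disjoint from $F_j$. These sets form a base closed under finite intersections. By the Mayer–Vietoris sequence and compact supports, the equality holds for every open $O$.

Exact sequences of triples now give the same equality with $F_j$ replaced by any closed subset of $F_j$, and then by any closed subset of $\bigcup_jF_j$. By Lemma 1.12, every $D^m$ is a Ky Fan set.

## 3. Applications

We apply the preceding results to games and to variational inequalities. By an *$m$-player game on $D$* we mean functions $u_i:X\times D^{m-1}\to\mathbb R$, $1\le i\le m$, such that each $u_i(x,\cdot)$ is continuous on $D^{m-1}$, and the functions $u_i(\cdot,z)$, $z\in D^{m-1}$, are quasiconcave and equicontinuous on $X$. An *$\varepsilon$-equilibrium* is a point $y\in D^m$ such that
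$$u_i(y_i,y_{-i})\ge u_i(x,y_{-i})-\varepsilon,\qquad\forall x\in X,\ 1\le i\le m.$$
A game *has approximate equilibria* if it has an $\varepsilon$-equilibrium for every $\varepsilon>0$. For $m=1$ this always holds, by density.

**Theorem 3.1.** *Let $D$ be tame and $m\ge2$. Every $m$-player game on $D$ has approximate equilibria if and only if $D^m$ is a Ky Fan set.*

*Proof.* Suppose that $D^m$ is a Ky Fan set. Given a game and $\varepsilon>0$, choose $\delta$ such that each $u_i(\cdot,z)$ varies by less than $\varepsilon$ over distances less than $\delta$. Let $A$ be a finite $\delta$-net in $X$. For each $i$, the open sets
$$\Big\{z:u_i(a,z)>\max_{a'\in A}u_i(a',z)-\varepsilon\Big\},\qquad a\in A,$$
cover $D^{m-1}$. A partition of unity and quasiconcavity give a continuous $b_i:D^{m-1}\to X$ with $u_i(b_i(z),z)\ge\sup_xu_i(x,z)-2\varepsilon$. By Lemma 1.5, some $y\in D^m$ satisfies $\|y_i-b_i(y_{-i})\|<\delta$ for all $i$. This point is a $3\varepsilon$-equilibrium.

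Now suppose that $D^m$ is not a Ky Fan set. It suffices to construct a continuous $b:D^m\to X^m$ without approximate fixed points such that $b_i(y)$ does not depend on $y_i$. The game $u_i(x,y_{-i})=-\|x-b_i(y)\|$ then has no approximate equilibria.

If $X$ is finite-dimensional, then $D$ misses a relative interior point. With $g$ as in (2.1), take $b_1(y)=g(y_2)$ and $b_2(y)=y_1$, and let the other components be constant.

Otherwise we may assume that $X=Q$, since the existence of such a map $b$ is a topological property of $(X,D)$. Choose a continuous $g:D^m\to Q^m$ and $\delta>0$ with $\|g(y)-y\|\ge4\delta$ for all $y$. Take $\varphi:D\to C$ as in Definition 1.3, and extend $g|_{C^m}$ to a continuous $G:Q^m\to Q^m$. For large $k$, the map $\psi=p_k\varphi$ satisfies
$$\big\|G(\psi y_1,\dots,\psi y_m)-y\big\|\ge2\delta,\qquad y\in D^m.$$
Choose $n$ with $2^{-n}<\delta$. Then
$$\max_i\big\|p_nG_i(\psi y_1,\dots,\psi y_m)-p_ny_i\big\|\ge2\delta.\tag{3.1}$$

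We let each player use spare coordinates to report on the preceding player. Let $\tau(x)\in I^k$ consist of the coordinates $n+1,\dots,n+k$ of $x$, and read the indices of players modulo $m$. Put
$$b_i(y)=\Big(p_nG_i\big(\psi y_1,\dots,\tau(y_{i+1}),\dots,\psi y_m\big),\ \psi y_{i-1},\ 0,0,\dots\Big),$$
where $\tau(y_{i+1})$ replaces $\psi y_i$. Since $m\ge2$, this does not depend on $y_i$.

Along a sequence with $\|b(y)-y\|\to0$, we would have $\tau(y_{i+1})-\psi y_i\to0$ for every $i$. By uniform continuity of $G$, the left side of (3.1) would then tend to zero, a contradiction. □

Combining Theorem 3.1 with Theorems 2.1 and 2.6 gives the following result.

**Corollary 3.2.** (i) *Let $D$ be a tame dense subset of a metrizable compact convex set $X$. All games on $D$, with any finite number of players, have approximate equilibria if and only if $D$ is rationally acyclic in $X$.*

(ii) *For every $N\ge1$ there is a tame, open, self-segment-dense set $D\subset\mathbb B$ such that all games on $D$ with at most $N$ players have approximate equilibria, while some game with $N+1$ players does not.*

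The same condition governs exact solvability when the data are defined everywhere but convexity is known only on the dense set.

**Theorem 3.3.** *Let $X$ be a nonempty norm-compact convex subset of a real Hilbert space $H$, and let $D\subset X$ be tame and dense. The following statements are equivalent.*

(a) *$D$ is rationally acyclic in $X$.*

(b) *For every $m$ and every upper semicontinuous $T:X^m\to2^{H^m}$ with nonempty compact values which are convex at the points of $D^m$, there are $y_0\in X^m$ and $t_0\in T(y_0)$ such that*
$$\langle t_0,x-y_0\rangle\ge0,\qquad\forall x\in X^m.$$

*Proof.* Assume (a). The graph of $T$ is compact. Cellina's approximation theorem [4] states that an upper semicontinuous mapping with nonempty convex values, from a metric space to a normed space, admits continuous single-valued maps whose graphs lie arbitrarily close to its graph. Applied to $T|_{D^m}$, it gives a bounded continuous $t_\varepsilon:D^m\to H^m$ whose graph lies within $\varepsilon$ of the graph of $T$.

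Theorem 2.1, applied to $f(x,y)=\langle t_\varepsilon(y),y-x\rangle$, gives $y_\varepsilon\in D^m$ with $\langle t_\varepsilon(y_\varepsilon),y_\varepsilon-x\rangle\le\varepsilon$ for all $x\in X^m$. Any cluster point of $(y_\varepsilon,t_\varepsilon(y_\varepsilon))$ as $\varepsilon\to0$ is a solution.

Assume (b), and let $g:D^m\to X^m$ be continuous. The closure of $\{(y,y-g(y)):y\in D^m\}$ is the graph of an upper semicontinuous mapping with nonempty compact values, which are singletons on $D^m$. A solution for this mapping has the form $t_0=y_0-z$, where $(y_0,z)$ lies in the closure of the graph of $g$. Taking $x=z$ gives $z=y_0$. Thus $g$ has approximate fixed points, and (a) follows from Lemma 1.5 and Theorem 2.1. □

## References

1. T. Banakh, R. Cauty, and A. Karassev, *Homotopical and homological $Z_n$-sets*, Topology Proc. **38** (2011), 29–82.
2. C. S. Barroso, O. F. K. Kalenda, and M. P. Rebouças, *Optimal approximate fixed point results in locally convex spaces*, J. Math. Anal. Appl. **401** (2013), 1–8.
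3. G. E. Bredon, *Some examples for the fixed point property*, Pacific J. Math. **38** (1971), 571–575.
4. A. Cellina, *Approximation of set valued functions and fixed point theorems*, Ann. Mat. Pura Appl. (4) **82** (1969), 17–24.
5. J. D. Christensen, *Ideals in triangulated categories: phantoms, ghosts and skeleta*, Adv. Math. **136** (1998), 284–339.
6. E. S. Devinatz, M. J. Hopkins, and J. H. Smith, *Nilpotence and stable homotopy theory I*, Ann. of Math. (2) **128** (1988), 207–241.
7. S. Eilenberg and D. Montgomery, *Fixed point theorems for multi-valued transformations*, Amer. J. Math. **68** (1946), 214–222.
8. K. Fan, "A minimax inequality and applications" in *Inequalities III*, Academic Press, New York, 1972, 103–113.
9. C. J. Himmelberg, *Fixed points of compact multifunctions*, J. Math. Anal. Appl. **38** (1972), 205–207.
10. M. J. Hopkins and J. H. Smith, *Nilpotence and stable homotopy theory II*, Ann. of Math. (2) **148** (1998), 1–49.
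11. M. Hovey and N. P. Strickland, *Morava K-theories and localisation*, Mem. Amer. Math. Soc. **139** (1999), no. 666.
12. A. Idzik, *Almost fixed point theorems*, Proc. Amer. Math. Soc. **104** (1988), 779–784.
13. H. Komiya and S. Park, *Remarks on extensions of the Himmelberg fixed point theorem*, Fixed Point Theory Appl. **2007**, art. ID 16028.
14. S. László, *Minimax results on dense sets and dense families of functionals in $C(K)$ and $B(K)$*, arXiv:1602.02486.
15. S. László and A. Viorel, *Densely defined equilibrium problems*, J. Optim. Theory Appl. **166** (2015), 52–75.
16. J. van Mill, *Infinite-Dimensional Topology: Prerequisites and Introduction*, North-Holland, Amsterdam, 1989.
17. G. Nishida, *The nilpotency of elements of the stable homotopy groups of spheres*, J. Math. Soc. Japan **25** (1973), 707–732.
18. H. Toda, *$p$-primary components of homotopy groups, IV: Compositions and toric constructions*, Mem. Coll. Sci. Univ. Kyoto Ser. A Math. **32** (1959), 297–332.
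19. C.-L. Zhang, *Ky Fan minimax inequalities for set-valued mappings on dense sets*, Ann. Funct. Anal. **10** (2019), 496–508.
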